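\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}

\title{DNA-Based Storage: A Short Proof of the\\ Shuffling-Sampling Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA archive holds its data on many short molecules, which are read back with errors, with losses, and in no particular order. Shomorony and Heckel determined the capacity of this channel when each molecule is read at most once through a binary symmetric channel with sufficiently low noise. Liu and Raviv recently removed the restriction on the noise, in the model without losses. We give a short proof of the capacity formula for all noise levels, all loss probabilities, and all logarithmic molecule lengths. The converse reveals a small random sample of the stored molecules and compares two entropies of a single read. It uses no Hamming geometry or typical sets, and it treats short and long molecules together. The same argument gives the capacity for every discrete memoryless channel, again with at most one read per molecule, and recovers the noise-free capacity for an arbitrary sampling distribution.
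\end{abstract}

\section{Introduction}

Synthetic DNA can keep a great deal of data in a small volume for a long time, and several experiments have stored files in it and recovered them \cite{church,goldman,grass}. The data in such a system is spread over a pool of short molecules. A sequencer misses some of these molecules, misreads symbols in others, and gives no indication of where in the file a read belongs.

Shomorony and Heckel \cite{SH} model this process by the \emph{noisy shuffling-sampling channel}. Its input consists of $M$ strings of length $L=\beta\log M$, and its output is an unordered collection of noisy copies of some of them. The natural way to restore the order is to spend $\log M$ bits of each molecule on an index. The difficulty lies in showing that nothing does better. An encoder could choose molecules that resemble each other, so that their order matters less, and a converse has to rule out any gain from doing so.

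\subsection{Contributions}

We derive the capacity formulas of \cite{SH} from a single inequality, Lemma~\ref{lem:main}, whose proof takes less than a page. Write $t^+=\max\{t,0\}$.

\paragraph{Noise-free sequences:}
If each molecule is drawn an i.i.d.\ number of times and is missed with probability $q_0$, the capacity is $(1-q_0)(1-1/\beta)^+$. This is \cite[Theorem~1]{SH}.

\paragraph{Noisy sequences:}
Suppose that each molecule is lost with probability $q$ and is otherwise read once through a binary symmetric channel (BSC) with crossover probability $p$. We prove that
\begin{equation}\label{eq:intro}
C=(1-q)\bigl(1-H(p)-1/\beta\bigr)^+
\end{equation}
for all $p$, $q$ and $\beta$. This contains the main theorem of \cite{SH}, their Theorem~2, which establishes \eqref{eq:intro} when $p<1/4$ and $1-H(2p)-2/\beta>0$, and when $\beta\le1$. Our whole converse consists of Lemma~\ref{lem:main}, Fano's inequality, and the variance estimate in Section~\ref{sec:noisyconverse}. With the same sampling model, it applies to any discrete memoryless channel, whose capacity then takes the place of $1-H(p)$.

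\subsection{Related literature}

The converse in \cite{SH} selects a largest set of reads that are far apart in Hamming distance. It bounds two entropies in terms of the size of this set, using ball volumes, a Chernoff bound and a nearest-neighbor partition, and then optimizes over the size. The restriction on $(p,\beta)$ arises in these steps. The noise-free case has a separate counting proof. Distance-based converses were later developed for multiple reads by Lenz et al.\ \cite{lenz} and by Weinberger and Merhav \cite{WM}, and for a two-stage model by Goyal et al.\ \cite{goyal}. Their capacity results also require low noise or large $\beta$. The case of a general noise channel is discussed as an open question in \cite[Section~4.2.2]{mono}.

The closest work is that of Liu and Raviv \cite{LR}, who prove \eqref{eq:intro} for $q=0$, all $p\in(0,1/2)$ and all $\beta$. Their finite-length bound holds for any number of molecules, so losses can be added by conditioning on the surviving set. We therefore claim no novelty for \eqref{eq:intro} itself. As outlined at the start of their Section~IV, their proof has two stages. The first handles short molecules, by constructing a finite family that approximates every possible law of one read and by bounding the dependence among the reads. The second splits longer molecules into prefixes and suffixes, sorts the noisy prefixes, and bounds the information added by the suffixes, including what they reveal about the order. Our proof shares the plan of their first stage. The simplification is that the approximation is obtained from one use of ``conditioning reduces entropy'', and its error is already the right capacity term at every length. No second stage is needed, and no special property of the BSC is used.

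The ingredients have precedents. Bounding mutual information by approximating output laws with a small family goes back at least to Yang and Barron \cite{YB}. It was combined with a comparison to independent sampling, for permutation channels, by Tang and Polyanskiy \cite{TP} and by Han and Niles-Weed \cite{HN}. Approximating a mixture by a random sample of its components is Maurey's empirical method \cite{pisier}. Our exchangeability step is a version of the leave-one-out analysis of Laplace's add-one rule; see Mourtada and Ga\"iffas \cite{MG} for a general form. Separating the true input from the other terms of a sampled mixture is familiar from proofs of the soft-covering lemma, such as that of Hou and Kramer \cite{HK}. For achievability we use the index-based scheme of \cite{SH}.

\section{Problem setting and channel models}

Logarithms are in base $2$, $H(p)$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. Let $W$ be a discrete memoryless channel with finite input alphabet $\Sigma$, finite output alphabet $\Gamma$, and capacity $C_W$. A \emph{molecule} is a string in $\Sigma^L$. A code $\cC$ is a set of lists of $M$ molecules, together with a decoder. Given a distribution $Q=(q_0,q_1,\dots)$ on the nonnegative integers, the channel acts on the stored list as follows.
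\begin{enumerate}
\item Molecule $i$ is copied $N_i$ times, where $N_1,\dots,N_M$ are independent with law $Q$.
\item Every symbol of every copy goes through $W$ independently. The resulting strings are the \emph{reads}.
\item The decoder receives the multiset $\cY$ of reads.
\end{enumerate}
We speak of \emph{Bernoulli sampling with loss probability $q$} when $q_0=q$ and $q_1=1-q$.

The rate of $\cC$ is $\log|\cC|/(ML)$. We let $M\to\infty$ with $L/\log M\to\beta\in(0,\infty)$, keeping $W$ and $Q$ fixed. A number $R$ is achievable if there are codes of rate at least $R$ whose average error probability $P_e$ tends to zero. The capacity $C$ is the supremum of the achievable rates.

\section{Storage capacity without noise}

We begin with the noise-free channel, in which $W$ is the identity on $\{0,1\}$. The idea of the converse is easiest to see here. Both lemmas of this section allow for noise, so that they can be reused in Section~\ref{sec:noisy}.

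\begin{theorem}\label{thm:free}
For every $Q$ and every $\beta>0$, the noise-free channel has capacity
\[
C=(1-q_0)(1-1/\beta)^+.
\]
\end{theorem}

An index leaves $L-\log M$ bits of each molecule for data, and a code across the molecules makes up for the fraction $q_0$ that is never read. The following lemma, proved in the appendix, records what this scheme achieves.

\begin{lemma}\label{lem:index}
Suppose that the channel is noise-free or that the sampling is Bernoulli. Then
\[
C\ge(1-q_0)(C_W-1/\beta)^+.
\]
\end{lemma}

\subsection{Motivation for the converse}

Suppose that we have seen $k$ random draws from the pool and must describe one more. If the new molecule has appeared $r\ge1$ times already, we can point to it with $\log(k/r)$ bits. Otherwise we spell it out with $L$ bits.

Compare this with an observer who knows the entire pool and also the unordered collection of all $k+1$ draws. That observer does not know which draw came last, and still needs $\log\frac{k+1}{r+1}$ bits. The observer thus saves at most about one bit when $r\ge1$, and about $L-\log k$ bits when $r=0$. However the molecules were chosen, knowing the pool is worth at most about $(L-\log k)^+$ more bits per read than knowing the sample.

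Now take $k\approx M/L$. The sample contains only about $M$ bits, which is negligible next to $ML$, while $\log k$ is essentially $\log M$. This accounts for the cost of the index. With noise, the comparison is the same except that a log-likelihood ratio replaces $L$.

\subsection{Converse}

We treat a whole molecule as one letter. Let $V$ be a channel from a finite set $\cA$ to a finite set $\cB$. Let $G$ be a distribution on $\cB$ that is positive on every possible output of $V$. For an integer $k\ge1$, define
\begin{equation}\label{eq:J}
J_k=\max_{a\in\cA}\;\E_{Z\sim V(\cdot|a)}\left[\left(\log\frac{V(Z|a)}{G(Z)}-\log k\right)^{\!+}\right].
\end{equation}

\begin{lemma}\label{lem:main}
Let $X=(X_1,\dots,X_M)$ have any distribution on $\cA^M$. Suppose that each entry, independently, is lost with probability $q$ and is otherwise sent through $V$. Then the multiset $\cY$ of outputs satisfies
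\[
I(X;\cY)\le(1-q)MJ_k+k\log|\cA|+3M.
\]
\end{lemma}

\begin{proof}
First let $q=0$. List the outputs in uniformly random order as $Y=(Y_1,\dots,Y_M)$. For a list or multiset $u$ of elements $u_1,\dots,u_n$ of $\cA$, write
\[
P_u(y)=\frac1n\sum_{j=1}^n V(y|u_j).
\]
Given $X$, each $Y_i$ has law $P_X$. Let $U=(U_1,\dots,U_k)$ consist of $k$ uniform draws with replacement from the list $X$, made independently of the noise and the ordering.

\medskip\noindent\emph{Step 1: reduction to one read.}
Enlarging a sum over permutations $s$ of $[M]$ to a sum over all maps $[M]\to[M]$ gives
\[
\Pr(Y=y\mid X=x)=\frac1{M!}\sum_{s}\prod_{i=1}^M V(y_i|x_{s(i)})
\le\frac{M^M}{M!}\prod_{i=1}^M P_x(y_i)\le e^M\prod_{i=1}^M P_x(y_i).
\]
Hence $H(Y|X)\ge MH(Y_1|X)-M\log e$. The pairs $(Y_i,U)$ all have the same law, so also $H(Y)\le H(U)+MH(Y_1|U)$. Subtracting, we get
\begin{equation}\label{eq:oneread}
I(X;\cY)\le I(X;Y)\le k\log|\cA|+M\log e+M\bigl[H(Y_1|U)-H(Y_1|X)\bigr].
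\end{equation}

\noindent\emph{Step 2: hiding the source of that read in the sample.}
Let $U_0$ be the entry of $X$ that produced $Y_1$, and let $T$ be the multiset $\{U_0,U_1,\dots,U_k\}$. Given $X$, the variables $U_0,\dots,U_k$ are i.i.d. Given $(X,T)$, therefore, $U_0$ is a uniform draw from $T$, and $Y_1$ has law $P_T$. Since conditioning reduces entropy, and entropy is at most cross-entropy,
\begin{equation}\label{eq:two}
H(Y_1|X)\ge H(Y_1|X,T)=\E\log\frac1{P_T(Y_1)},
\qquad
H(Y_1|U)\le\E\log\frac{2}{G(Y_1)+P_U(Y_1)}.
\end{equation}
For every possible output $y$,
\[
P_T(y)\le\frac{V(y|U_0)}{k}+P_U(y)
\le\bigl(G(y)+P_U(y)\bigr)\max\left\{1,\frac{V(y|U_0)}{kG(y)}\right\}.
\]
Given $U_0$, the read $Y_1$ has law $V(\cdot|U_0)$, so \eqref{eq:two} yields
\[
H(Y_1|U)-H(Y_1|X)\le1+\E\left[\left(\log\frac{V(Y_1|U_0)}{kG(Y_1)}\right)^{\!+}\right]\le1+J_k.
\]
Together with \eqref{eq:oneread} and $1+\log e<3$, this proves the lemma for $q=0$.

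\medskip
For general $q$, regard a loss as a new output letter $\bot$. Replace $V(\cdot|a)$ by $(1-q)V(\cdot|a)+q\delta_\bot$ and $G$ by $(1-q)G+q\delta_\bot$, where $\delta_\bot$ is the point mass at $\bot$. The ratio in \eqref{eq:J} equals $1$ at $\bot$ and is unchanged elsewhere, so $J_k$ becomes $(1-q)J_k$. Since $\cY$ is obtained from the new output by discarding the letters $\bot$, the case already proved gives the result.
\end{proof}

From now on we take $\cA=\Sigma^L$, let $V$ be $L$ independent uses of $W$, and set $k=\lceil M/L\rceil$. Then $k/M\to0$ and $(\log k)/L\to1/\beta$. In particular $k\log|\cA|+3M=o(ML)$. For $X$ uniform on a code $\cC$, Fano's inequality gives $(1-P_e)\log|\cC|\le I(X;\cY)+1$. Under Bernoulli sampling, Lemma~\ref{lem:main} thus implies
\begin{equation}\label{eq:fano}
C\le(1-q)\limsup_{M\to\infty}\frac{J_k}{L}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
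Lemma~\ref{lem:index} gives the lower bound. For the upper bound we may assume $q_0<1$. The output under $Q$ can be simulated from the output under Bernoulli sampling with $q=q_0$: replace each read, independently, by a number of copies distributed as $N_1$ given $N_1\ge1$. By data processing, \eqref{eq:fano} holds for $Q$ as well, with $q=q_0$. With $G$ uniform on $\{0,1\}^L$ we have $J_k=(L-\log k)^+$, and so $J_k/L\to(1-1/\beta)^+$.
\end{proof}

\section{The noisy shuffling-sampling channel}\label{sec:noisy}

We now let $W$ be a BSC with crossover probability $p$, so that $C_W=1-H(p)$, and assume Bernoulli sampling with loss probability $q$.

\subsection{Capacity}

An inner code lets a molecule carry about $L(1-H(p))$ bits reliably, of which the index takes $\log M$. By Lemma~\ref{lem:index}, this gives $C\ge(1-q)(1-H(p)-1/\beta)^+$. The main theorem says that the bound is tight.

\begin{theorem}\label{thm:bsc}
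For all $p,q\in[0,1]$ and $\beta>0$, the channel with BSC noise and Bernoulli sampling has capacity
\[
C=(1-q)\bigl(1-H(p)-1/\beta\bigr)^+.
\]
\end{theorem}

If $p<1/4$ and $1-H(2p)-2/\beta>0$, then $1-H(p)-1/\beta>0$ and the positive part can be dropped. If $\beta\le1$, the formula gives $C=0$. These are the two assertions of \cite[Theorem~2]{SH}.

\subsection{Converse}\label{sec:noisyconverse}

By \eqref{eq:fano}, it remains to estimate $J_k$. The only fact about $W$ that we need is that some distribution $g$ on $\Gamma$ satisfies
\begin{equation}\label{eq:g}
\sum_{z\in\Gamma}W(z|s)\log\frac{W(z|s)}{g(z)}\le C_W\qquad\text{for every }s\in\Sigma.
\end{equation}
For the BSC, the uniform distribution makes the left side equal to $1-H(p)$.

Let $G$ be the product of $L$ copies of $g$. By \eqref{eq:g}, it is positive on every possible read. Fix a molecule $a$ and let $Z\sim V(\cdot|a)$. Then
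\[
\Lambda=\log\frac{V(Z|a)}{G(Z)}=\sum_{\ell=1}^L\log\frac{W(Z_\ell|a_\ell)}{g(Z_\ell)}
\]
is a sum of independent terms, each with mean at most $C_W$. As the alphabets are finite, each term has variance at most a constant $\sigma^2$ that depends only on $W$ and $g$. Therefore
\[
\E\bigl[(\Lambda-\log k)^+\bigr]\le(\E\Lambda-\log k)^++\E|\Lambda-\E\Lambda|
\le(LC_W-\log k)^++\sigma\sqrt L.
\]
The right side does not depend on $a$, so $\limsup J_k/L\le(C_W-1/\beta)^+$. By \eqref{eq:fano}, $C\le(1-q)(C_W-1/\beta)^+$, which completes the proof of Theorem~\ref{thm:bsc}. \qed

\section{Discussion}

The proof never has to decide whether two molecules are close. A read that many stored molecules could have produced is predicted by the sample, through $P_U$. Any other read is described through $G$, and the $\log k$ bits needed to identify its source within $T$ are subtracted from the cost. The sum $G+P_U$ in \eqref{eq:two} covers both cases at once.

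\subsection{General memoryless channels}

The symmetry of the BSC served only to exhibit $g$, so the formula extends to all discrete memoryless channels.

\begin{theorem}\label{thm:dmc}
Let $W$ be a discrete memoryless channel with finite alphabets. Under Bernoulli sampling with loss probability $q$, and for every $\beta>0$,
\[
C=(1-q)(C_W-1/\beta)^+.
\]
\end{theorem}

\begin{proof}
By the standard optimality conditions for capacity \cite[Theorem~4.5.1]{gallager}, the output distribution $g$ of a capacity-achieving input satisfies \eqref{eq:g}. Section~\ref{sec:noisyconverse} then gives the upper bound, and Lemma~\ref{lem:index} gives the lower bound.
\end{proof}

This formula is stated in \cite[Theorem~3]{SH} for symmetric channels and sufficiently large $\beta$.\footnote{The condition for zero capacity appears there, in the arXiv version and in our notation, as $\beta\le\log|\Gamma|$. It should read $\beta\log|\Gamma|\le1$, which Theorem~\ref{thm:dmc} covers because $C_W\le\log|\Gamma|$. The two conditions agree for binary outputs.} We have not found the statement for all $W$ and all $\beta$ in the literature.

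\subsection{Outlook}

Our results with noise assume that a molecule is read at most once. When there are several noisy reads of the same molecule, a decoder can gain by combining them, but it must first work out which reads belong together. Capacity results for that setting are given in \cite{lenz,WM,goyal} under conditions on the noise and on $\beta$. We do not determine that capacity here, and it would be interesting to know whether a revealed sample also leads to a tight bound when the reads are too noisy to be grouped.

\appendix

\section{Proof of Lemma~\ref{lem:index}}

We use Shannon's coding theorem \cite[Theorem~7.7.1]{CT}: at every fixed rate below $C_W$, there are codes of length $L$ for $W$ whose maximal error probability tends to zero as $L\to\infty$.

We may assume $q_0<1$ and $C_W>1/\beta$. Fix $\delta$ with $0<\delta<\min\{1-q_0,\,C_W-1/\beta\}$, and put
\[
b=\lfloor L(C_W-1/\beta-\delta)\rfloor,\qquad d=\lfloor(q_0+\delta)M\rfloor.
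\]

\paragraph{Inner code.}
Since $(\log M+b)/L\to C_W-\delta$, the pairs in $[M]\times[2^b]$ can be encoded as molecules so that a read is decoded wrongly with probability at most $\epsilon_M\to0$. In the noise-free case we use an injective encoding, and no errors occur.

\paragraph{Outer code.}
Following Gilbert's greedy argument, take a maximal subset of $[2^b]^M$ whose words have pairwise Hamming distance greater than $d$. The balls of radius $d$ around its words cover $[2^b]^M$, and each has at most $2^M2^{bd}$ elements. The subset therefore has at least $2^{b(M-d)-M}$ words. We store a word $c$ as the $M$ molecules that encode the pairs $(j,c_j)$. The rate is at least
\[
\frac{b(M-d)-M}{ML}\;\longrightarrow\;(1-q_0-\delta)(C_W-1/\beta-\delta).
\]

\paragraph{Decoding.}
Decode every read to a pair. Give each outer codeword $c'$ a score equal to the number of indices $j$ for which $(j,c'_j)$ was obtained, and output a word of highest score.

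Let $N_{\rm lost}$ be the number of molecules never read, and $N_{\rm err}$ the number of reads decoded wrongly. The stored word scores at least $M-N_{\rm lost}-N_{\rm err}$. Any other word agrees with it in fewer than $M-d$ positions, and so scores less than $M-d+N_{\rm err}$. Decoding is thus correct whenever $N_{\rm lost}+2N_{\rm err}\le d$.

By the law of large numbers, $N_{\rm lost}/M\to q_0$ in probability. In the noise-free case $N_{\rm err}=0$. Under Bernoulli sampling $\E N_{\rm err}\le\epsilon_M M$, so $N_{\rm err}/M\to0$ in probability. In both cases the error probability tends to zero, and letting $\delta\to0$ proves the lemma. \qed

\end{document}
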